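\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\Bigo}{\mathcal{O}}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Invariant Manifold Theorem\\ for Momentum Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the momentum factor $\lambda$ is held fixed and the learning rate $h$ is small, the Heavy Ball method (HB) and Nesterov's method (NAG) possess an exponentially attractive invariant manifold, on which velocity is a function of position. This is the central theorem of Kovachki and Stuart's continuous time analysis of momentum methods. Its proof uses an implicitly defined graph transform and six lemmas.

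We give a proof of about one page, with no lemmas. The current position and velocity determine the previous position by a subtraction, and so the manifold is the fixed point of an explicit contraction. One identity then yields invariance in both directions, attraction and uniqueness. The bounds on the manifold are at least as good as the original ones. The attraction rate we obtain is $\lambda+\Bigo(h)$ and is optimal for HB; this shows that the published rate is valid only for some of the parameter values allowed in its statement. We also give short proofs of the accompanying continuous time approximations, correcting a sign in one of them.
\end{abstract}

\section{Introduction}

\subsection{Background and Literature Review}

A common way to minimize a loss $\Phi:\Rd\to\R$ is to add momentum to gradient descent. With $f=-\nabla\Phi$, learning rate $h>0$, momentum factor $\lambda\in(0,1)$ and a parameter $a\ge0$, the iteration is
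\begin{equation}\label{eq:scheme}
\sv_{n+1}=\lambda\sv_n+f(\su_n+ha\sv_n),\qquad \su_{n+1}=\su_n+h\sv_{n+1}.
\end{equation}
It is HB \citep{polyak} if $a=0$, and NAG \citep{nesterov} with constant momentum if $a=\lambda$.

\citet{ks}, henceforth KS, prove four theorems about \eqref{eq:scheme}. Three of them compare the iterates with differential equations. The remaining one, the first theorem of their Section 4.1, has the longest proof and is our main subject. It says that, for small $h$, there is a unique function $g$ in a prescribed class of bounded Lipschitz functions for which the graph
\begin{equation}\label{eq:graph}
\sv=(1-\lambda)^{-1}f(\su)+hg(\su)
\end{equation}
is invariant, and that this graph attracts all trajectories exponentially.

The proof in KS is an instance of Hadamard's graph transform, for which see \citet{hps} and \citet{ns}. A trial graph is pushed forward by one step, and a nonlinear map is inverted in order to express the image as a graph again. The reduction of a multistep method to a one-step method goes back to \citet{kirchgraber} and \citet{en}, and \citet{farazmand} obtains a slow manifold for accelerated flows from geometric singular perturbation theory. For HB, \citet{cs} start from the same forward invariance equation as KS and prove in addition that $g$ is a gradient, a question we do not address.

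For periodic $f$, HB is also a dissipative twist map. Lipschitz invariant graphs of such maps are studied by \citet{lw} and \citet{kmw}, through a relation of the type used by \citet{herman} between the map induced on the graph and its inverse. Our fixed point equation is a close relative of that relation, as we explain in subsection \ref{ssec:intuition}. The threshold $(1-\sqrt\lambda)^2$, to which our condition on $h$ reduces for HB, already appears in \citet{lw} and, for quadratic losses, in \citet{cs}.

\subsection{Our Contribution}

We prove the invariant manifold theorem, for every $d$ and every $a\ge0$, from the contraction mapping principle and the mean value inequality. No result of KS or of invariant manifold theory is used. The savings come from three sources.

\begin{itemize}
\item We replace the graph transform by a map given by a formula. There is no inverse to construct, and hence no need to estimate how an inverse depends on the point and on the trial graph.

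\item We solve for the whole velocity field instead of the correction $g$. The contraction argument then involves no Taylor remainders. The bounds on $g$ are read off afterwards, at the fixed point only.

\item One identity for the distance to the graph gives forward invariance, backward invariance, attraction and uniqueness. Uniqueness holds among all bounded functions, continuous or not.
\end{itemize}

One clause of the original theorem needs a correction. KS state the attraction rate $\lambda+h^2\lambda\delta$, where $\delta$ is the Lipschitz bound imposed on $g$ and may be chosen in a long interval. We prove this rate when $\delta$ is at least a suitable multiple of $1/h$, and show by example that it is false when $\delta$ is independent of $h$. Our own rate is valid whatever the choice of $\delta$.

Section \ref{sec:IM} states the theorem, compares it with the original and gives the example. Section \ref{sec:CT} treats the other three theorems of KS, and Section \ref{sec:C} concludes. The proofs are in the appendices; that of the main theorem is Appendix A.

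\subsection{Notation}

The Euclidean norm, and the operator norms it induces, are written $|\cdot|$. For a function $y$ on $\Rd$ we let $\|y\|=\sup_x|y(x)|$, and $\Lip y$ is its least Lipschitz constant. The identity map is $I$, and $\bl=(1-\lambda)^{-1}$, so that $\lambda\bl+1=\bl$. Our hypothesis on the loss is that of KS.

\begin{assumption}\label{as:f}
The loss $\Phi$ is of class $C^3$, and $\|f\|\le B_0$, $\|Df\|\le B_1$, $\|D^2f\|\le B_2$ for some positive constants $B_0,B_1,B_2$.
\end{assumption}

Throughout, $R=\bl B_0$ and $\kappa=\lambda+haB_1$.

\section{Invariant Manifold}\label{sec:IM}

Subsection \ref{ssec:main} contains the theorem, subsection \ref{ssec:intuition} the idea of its proof, and subsection \ref{ssec:example} an example in which the attraction rate is attained.

\subsection{Main Result}\label{ssec:main}

\begin{assumption}\label{as:h}
The learning rate satisfies \textup{(i)} $\sqrt{\kappa}+\sqrt{hB_1}\le1$ and \textup{(ii)} $haB_1<\lambda$.
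\end{assumption}

Both conditions hold for all small $h$. For HB and NAG, (ii) follows from (i). Condition (i) says that $b:=1-\kappa-hB_1\ge2\sqrt{h\kappa B_1}$, which is exactly the condition for the quadratic equation
\begin{equation}\label{eq:L}
L=(1+hL)(\kappa L+B_1)
\end{equation}
to have a positive root. Let $L=2B_1/(b+\sqrt{b^2-4h\kappa B_1})$ be the smaller root, and put
\[
M=\kappa L+B_1,\qquad \rho=\kappa(1+hL).
\]
Since $L=(1+hL)M$, we have
\begin{equation}\label{eq:facts}
(1+hL)(1-hM)=1,\qquad \rho=\kappa L/M<1,\qquad \kappa=\rho(1-hM)<1-hM.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:f} and \ref{as:h} there is exactly one bounded function $g:\Rd\to\Rd$ such that, along every trajectory of \eqref{eq:scheme},
\begin{equation}\label{eq:inv}
\sv_n=\bl f(\su_n)+hg(\su_n)\iff \sv_{n+1}=\bl f(\su_{n+1})+hg(\su_{n+1}).
\end{equation}
Every trajectory satisfies
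\begin{equation}\label{eq:attr}
|\sv_n-\bl f(\su_n)-hg(\su_n)|\le\rho^n\,|\sv_0-\bl f(\su_0)-hg(\su_0)|,
\end{equation}
and
\begin{equation}\label{eq:bounds}
\|g\|\le\gamma_*:=\bl(a+\bl)B_1R,\qquad
\Lip g\le\delta_*:=\frac{B_1(aL+\bl M)+(a+\bl)B_2R}{1-\lambda-hM}.
\end{equation}
\end{theorem}

The numbers $L$, $M$ and $\delta_*$ are continuous in $h$ on the compact interval of $h\ge0$ defined by (i), so the bounds \eqref{eq:bounds} are uniform in $h$. At $h=0$ we have $L=M=\bl B_1$, and
\[
\rho=\lambda+h(a+\lambda\bl)B_1+\Bigo(h^2).
\]

KS seek $g$ in the class $\Gamma(\gamma,\delta)=\{g:\|g\|\le\gamma,\ \Lip g\le\delta\}$, with $h,\gamma,\delta$ subject to a list of inequalities in their Appendix C. The next statement confirms that our constants lose nothing against theirs. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:compare}
If $h,\gamma,\delta$ satisfy the hypotheses of KS, then Assumption \ref{as:h}\textup{(i)} holds, $\gamma\ge\gamma_*$ and $\delta\ge\delta_*$.
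\end{proposition}

The conclusion of KS is asserted for $h$ below some threshold $\tau>0$, which we may choose so that (ii) holds. Theorem \ref{thm:main} therefore gives existence and uniqueness in every class $\Gamma(\gamma,\delta)$ that they allow. It gives their attraction estimate, that is \eqref{eq:attr} with $\lambda+h^2\lambda\delta$ in place of $\rho$, whenever
\begin{equation}\label{eq:largedelta}
h\lambda\delta\ge aB_1+\kappa L.
\end{equation}
For small $h$ their hypotheses admit values of $\delta$ satisfying \eqref{eq:largedelta}, and also values independent of $h$; see Appendix B. Subsection \ref{ssec:example} shows that for HB condition \eqref{eq:largedelta} is necessary.

\subsection{Intuition}\label{ssec:intuition}

Let $N(u,v)=\lambda v+f(u+hav)$, and read \eqref{eq:scheme} as
\[
\su_n=\su_{n+1}-h\sv_{n+1},\qquad \sv_{n+1}=N(\su_n,\sv_n).
\]
Suppose that a trajectory lies on a graph $\sv=w(\su)$ and is now at $x$. Its previous position was $\xi=x-hw(x)$, and its previous velocity was $w(\xi)$. Thus $w$ should be a fixed point of the map
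\begin{equation}\label{eq:S}
Sw=z_w\circ(I-hw),\qquad\text{where } z_w(\xi)=N(\xi,w(\xi)).
\end{equation}
The graph transform is instead $w\mapsto z_w\circ(I+hz_w)^{-1}$. The graph of $Sw$ is in general not the image of the graph of $w$, but that is harmless, since only the fixed point matters. At $h=0$ we have $Sw=\lambda w+f$, which explains why $S$ contracts.

For HB, with $P=I-hw$, the equation $w=Sw$ reads $I+\lambda P\circ P=(1+\lambda)P+hf\circ P$. This is the twist map relation $P^{-1}+\lambda P=(1+\lambda)I+hf$, composed with $P$ so that the inverse disappears.

\subsection{Illustration}\label{ssec:example}

Let $d=1$ and $a=0$, and let $f$ satisfy Assumption \ref{as:f} with $f(u)=-B_1u$ near the origin. Write $w=\bl f+hg$. Appendix A shows that $\Lip w\le L$, and \eqref{eq:attr} applied to the zero trajectory gives $w(0)=0$.

Here $\rho=\lambda+h\lambda L$ and $\lambda/\rho=1-hM$, so $\rho+\lambda/\rho=1+\lambda-hB_1$. It follows that
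\[
\su_n=\varepsilon\rho^n,\qquad \sv_n=h^{-1}(1-\rho^{-1})\su_n
\]
solves \eqref{eq:scheme} for small $\varepsilon>0$. Along this trajectory
\[
|\sv_n-w(\su_n)|\ge\bigl(h^{-1}(\rho^{-1}-1)-L\bigr)\varepsilon\rho^n,
\]
and the bracket is positive for small $h$. Hence no rate smaller than $\rho$ is possible. In particular the rate $\lambda+h^2\lambda\delta$ fails if $h\delta<L$, which is the negation of \eqref{eq:largedelta}. The discrepancy arises because the attraction argument of KS uses, at points off the graph, Taylor identities that were derived on it.

Condition (ii) cannot be omitted either. For the same $f$, if $haB_1=\lambda$, then every point $(0,v)$ with $v$ small is mapped to the origin. An attracting graph contains the origin but no other such point, so the implication from right to left in \eqref{eq:inv} fails.

\section{Gradient Flow and Modified Equations}\label{sec:CT}

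The other three theorems of KS also have short proofs. We state them in subsection \ref{ssec:main2} and describe the arguments in subsection \ref{ssec:intuition2}; the details are in Appendix C.

\subsection{Main Results}\label{ssec:main2}

\begin{theorem}\label{thm:first}
Let Assumption \ref{as:f} hold, let $\sv_0=0$, and fix $\alpha\ge0$. Let $u$ solve
\begin{equation}\label{eq:ode1}
h\alpha\ddot u+(1-\lambda)\dot u=f(u),\qquad u(0)=\su_0,
\end{equation}
with $\dot u(0)=\su_0'$ fixed arbitrarily if $\alpha>0$. For each $T\ge0$ there is a constant $C$ such that $\sup_{0\le nh\le T}|u(nh)-\su_n|\le Ch$ for all $h>0$.
\end{theorem}

The case $\alpha=0$ is the theorem of Section 2.1 of KS. The case $\alpha=\frac12(1+\lambda-2a(1-\lambda))>0$ is the theorem of their Section 3.1, without its restriction on $h$.

\begin{theorem}\label{thm:second}
Let Assumptions \ref{as:f} and \ref{as:h} hold, and let $(\su_0,\sv_0)$ lie on the invariant graph \eqref{eq:graph}. Let $u$ solve
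\begin{equation}\label{eq:ode2}
\dot u=-\bl\,\nabla\Bigl(\Phi+\tfrac12hc|\nabla\Phi|^2\Bigr)(u),\qquad u(0)=\su_0,\qquad c=\bl\bigl(\bl-a-\tfrac12\bigr).
\end{equation}
For each $T\ge0$ there is a constant $C$, independent of $h$, such that $\sup_{0\le nh\le T}|u(nh)-\su_n|\le Ch^2$.
\end{theorem}

KS have $+\frac12$ in the formula for $c$, owing to a sign in their expression for $\ddot u$. Only one value can be right: for the function $f$ of subsection \ref{ssec:example}, small solutions of \eqref{eq:ode2} are $\su_0\exp(-\bl B_1(1+hcB_1)t)$, and changing $c$ changes them at order $h$. For HB our value agrees with that of \citet{ghosh}.

\subsection{Intuition}\label{ssec:intuition2}

Adding a suitable $\Bigo(h)$ multiple of the velocity to the position turns both \eqref{eq:scheme} and \eqref{eq:ode1} into small perturbations of Euler's method for $\dot x=\bl f(x)$, and Theorem \ref{thm:first} follows. This change of variable is standard in the analysis of HB; see \citet{ghadimi}. On the invariant graph, \eqref{eq:scheme} is a one-step method, and Theorem \ref{thm:second} follows by expanding one step to second order.

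\section{Conclusion}\label{sec:C}

Running the position update backward and the velocity update forward gives the explicit equation $w=Sw$ for the invariant manifold of a momentum method. The Lipschitz constant of the manifold, the contraction factor of $S$ and the attraction rate are all controlled by the single quadratic equation \eqref{eq:L}.

\appendix

\section*{Appendix A}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $N(u,v)=\lambda v+f(u+hav)$ is $B_1$-Lipschitz in $u$, and
\begin{equation}\label{eq:N}
(\lambda-haB_1)|v-v'|\le|N(u,v)-N(u,v')|\le\kappa|v-v'|.
\end{equation}

\medskip\noindent\emph{Construction.}
The set $X$ of functions $w:\Rd\to\Rd$ with $\|w\|\le R$ and $\Lip w\le L$ is complete in the supremum norm. For $w\in X$, the function $z_w=N(\cdot,w(\cdot))$ satisfies $\|z_w\|\le\lambda R+B_0=R$ and $\Lip z_w\le\kappa L+B_1=M$. Hence $Sw=z_w\circ(I-hw)$ is bounded by $R$ and has Lipschitz constant at most $M(1+hL)=L$, so $Sw\in X$. For $w,\tilde w\in X$,
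\[
\|Sw-S\tilde w\|\le(\Lip z_w)\,h\|w-\tilde w\|+\|z_w-z_{\tilde w}\|\le(hM+\kappa)\|w-\tilde w\|.
\]
By \eqref{eq:facts}, $S$ is a contraction. Let $w$ be its fixed point, $z=z_w$ and $g=(w-\bl f)/h$. Then $g$ is bounded and Lipschitz, and
\begin{equation}\label{eq:fix}
w(x)=z(x-hw(x))\qquad\text{for all }x\in\Rd.
\end{equation}

\medskip\noindent\emph{Invariance and attraction.}
Along any trajectory put $\se_n=\sv_n-w(\su_n)$. Since $\su_{n+1}-hw(\su_{n+1})=\su_n+h\se_{n+1}$, equation \eqref{eq:fix} gives
\[
\se_{n+1}=\bigl[N(\su_n,\sv_n)-N(\su_n,w(\su_n))\bigr]+\bigl[z(\su_n)-z(\su_n+h\se_{n+1})\bigr].
\]
The second bracket has norm at most $hM|\se_{n+1}|$. Applying \eqref{eq:N} to the first, we get
\begin{equation}\label{eq:twosided}
\frac{\lambda-haB_1}{1+hM}\,|\se_n|\le|\se_{n+1}|\le\frac{\kappa}{1-hM}\,|\se_n|=\rho|\se_n|.
\end{equation}
The constant on the left is positive by (ii). This proves \eqref{eq:inv} and \eqref{eq:attr}.

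\medskip\noindent\emph{Uniqueness.}
Let $\tilde g$ be bounded and satisfy \eqref{eq:inv}, and put $\tilde w=\bl f+h\tilde g$. Given $x$, set $\su_0=x-h\tilde w(x)$ and choose $\sv_0$ with $N(\su_0,\sv_0)=\tilde w(x)$. This is possible because $v\mapsto\lambda^{-1}(\tilde w(x)-f(\su_0+hav))$ is a contraction of $\Rd$, by (ii). Then $(\su_1,\sv_1)=(x,\tilde w(x))$, so $\sv_0=\tilde w(\su_0)$ by \eqref{eq:inv}. Now \eqref{eq:twosided} gives $|\tilde w(x)-w(x)|\le\rho\|\tilde w-w\|$. As $x$ is arbitrary and $\rho<1$, we have $\tilde w=w$.

\medskip\noindent\emph{Bounds on $g$.}
The quotient $(f(x+hp)-f(x))/h$ has $p$-derivative bounded by $B_1$ and $x$-derivative bounded by $B_2|p|$. So for any bounded Lipschitz $y$, the function $\Delta_y=(f\circ(I+hy)-f)/h$ satisfies
\[
\|\Delta_y\|\le B_1\|y\|,\qquad \Lip\Delta_y\le B_1\Lip y+B_2\|y\|.
\]
Let $\xi=x-hw(x)$. By \eqref{eq:fix}, $w(x)=z(\xi)$ and $x=\xi+hz(\xi)$, whence
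\[
hg(x)=\lambda w(\xi)+f(\xi+haw(\xi))-\bl f(\xi+hz(\xi)).
\]
Substituting $w=\bl f+hg$ in the first term and using $\lambda\bl+1=\bl$, we obtain
\begin{equation}\label{eq:g}
g=\bigl(\lambda g+\Delta_{aw}-\bl\Delta_z\bigr)\circ(I-hw).
\end{equation}
Since $\Lip(I-hw)\le1+hL=(1-hM)^{-1}$, it follows that
\begin{align*}
\|g\|&\le\lambda\|g\|+(a+\bl)B_1R,\\
(1-hM)\Lip g&\le\lambda\Lip g+B_1(aL+\bl M)+(a+\bl)B_2R.
\end{align*}
Both $\|g\|$ and $\Lip g$ are finite, so these inequalities rearrange to \eqref{eq:bounds}.
\end{proof}

The first bracket in \eqref{eq:g} is the expression with which KS define their transform. Here it is needed only for the one function $g$ already constructed.

\section*{Appendix B}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Following KS, put $K_1=R+h\gamma$, $K_2=\bl B_1+h\delta$ and $K_3=B_0+\lambda K_1$. Let $M'=\kappa K_2+B_1$. Their hypotheses on $\gamma,\delta>0$ include
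\begin{align*}
\gamma&\ge\bigl(\lambda+hB_1(a+\lambda\bl)\bigr)\gamma+(a+\bl)B_1R,\\
(1-hM')\delta&\ge\lambda\delta+a\bigl(B_1K_2+B_2K_1(1+haK_2)\bigr)+\bl\bigl((B_1+hB_2K_3)M'+B_2K_3\bigr).
\end{align*}
The second line is their inequality $\alpha_2\delta^2+\alpha_1\delta+\alpha_0\le0$, before powers of $\delta$ are collected. The first line gives $\gamma\ge\gamma_*$. As $K_1,K_3\ge R$, the second gives
\begin{equation}\label{eq:delta}
(1-\lambda-hM')\delta\ge B_1(aK_2+\bl M')+(a+\bl)B_2R.
\end{equation}
Consequently
\[
(1-hM')K_2=(1-hM')\bl B_1+h(1-hM')\delta\ge\bl B_1+h\lambda\delta+haB_1K_2=M'.
\]
Thus the polynomial $(1+hs)(\kappa s+B_1)-s$, which is positive at $s=0$, is nonpositive at $s=K_2$. So \eqref{eq:L} has a root in $(0,K_2]$. This proves (i), and also $L\le K_2$ and $M\le M'$. Now \eqref{eq:delta} gives $\delta\ge\delta_*$.
\end{proof}

We add the two choices of $\delta$ mentioned after \eqref{eq:largedelta}. Fix $\gamma>\gamma_*$. Let $\delta$ be either a constant greater than the value of $\delta_*$ at $h=0$, or $\delta=D/h$ with $D>(\bl+a/\lambda)B_1$. In both cases $K_2$ stays bounded and $h^2\delta\to0$ as $h\to0$. The two hypotheses displayed above therefore hold strictly for small $h$. The remaining hypotheses of KS ask that certain quantities be less than $1$, and each of these tends to $0$ or to $\lambda$. So both choices are admissible for small $h$. The first violates \eqref{eq:largedelta} and the second satisfies it.

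\section*{Appendix C}

All constants in this appendix are independent of $h$, of $n$ and of the point of evaluation. We use the discrete Gr\"onwall inequality in the following form. Let $\Lip G\le K$, and suppose that two sequences start $\Bigo(h^p)$ apart and both satisfy
\begin{equation}\label{eq:euler}
x_{n+1}=x_n+hG(x_n)+\Bigo(h^{p+1}).
\end{equation}
Their distance obeys $d_{n+1}\le(1+hK)d_n+Ch^{p+1}$. Hence $d_n\le e^{KT}(d_0+CTh^p)=\Bigo(h^p)$ for $nh\le T$.

\begin{proof}[Proof of Theorem \ref{thm:first}]
By induction $|\sv_n|\le R$. So $\sx_n=\su_n+h\lambda\bl\sv_n$ is within $\Bigo(h)$ of $\su_n$, and
\[
\sx_{n+1}-\sx_n=h\bl(\sv_{n+1}-\lambda\sv_n)=h\bl f(\su_n+ha\sv_n)=h\bl f(\sx_n)+\Bigo(h^2).
\]
If $\alpha=0$ then $|\dot u|\le R$. If $\alpha>0$, variation of constants expresses $\dot u(t)$ as a weighted average of $\su_0'$ and the values $\bl f(u(s))$, $0\le s\le t$, so that $|\dot u|\le\max\{R,|\su_0'|\}$. In either case $x=u+h\alpha\bl\dot u$ is within $\Bigo(h)$ of $u$, and $\dot x=\bl f(u)$. Therefore
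\[
x(t+h)-x(t)=\bl\int_t^{t+h}f(u(s))\,ds=h\bl f(x(t))+\Bigo(h^2).
\]
The sequences $\sx_n$ and $x(nh)$ start $\Bigo(h)$ apart and satisfy \eqref{eq:euler} with $G=\bl f$ and $p=1$. The result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
We keep the notation of Appendix A. The function $Q=(Df)f=\frac12\nabla|\nabla\Phi|^2$ is bounded and Lipschitz. By \eqref{eq:bounds}, both $w=\bl f+hg$ and $z=\bl f+h(\lambda g+\Delta_{aw})$ equal $\bl f+\Bigo(h)$. Hence
\[
\Delta_{aw}=a\bl Q+\Bigo(h),\qquad \Delta_z=\bl Q+\Bigo(h).
\]
Since $\Lip g$ is bounded uniformly in $h$, and $I-hw$ moves points by at most $hR$, equation \eqref{eq:g} gives $g=\bl^2(a-\bl)Q+\Bigo(h)$. Thus
\[
z=\bl f+h\bl^2(a-\lambda\bl)Q+\Bigo(h^2).
\]
Equation \eqref{eq:ode2} reads $\dot u=\bl f(u)-h\bl cQ(u)$. For $0\le s\le h$, with $f$ and $Q$ evaluated at $u(t)$, we have $u(t+s)=u(t)+s\bl f+\Bigo(h^2)$, and so
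\[
\dot u(t+s)=\bl f+(s\bl^2-h\bl c)Q+\Bigo(h^2).
\]
Our choice of $c$ makes $\frac12\bl^2-\bl c=\bl^2(a-\lambda\bl)$. Integrating over $s\in[0,h]$ therefore gives
\[
u(t+h)=u(t)+hz(u(t))+\Bigo(h^3).
\]
On the invariant graph, $\su_{n+1}=\su_n+hz(\su_n)$. So $u(nh)$ and $\su_n$ start at the same point and satisfy \eqref{eq:euler} with $G=z$ and $p=2$. As $\Lip z\le M$ is bounded uniformly in $h$, the result follows.
\end{proof}

\end{document}
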